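# The sharp loss of the max-norm relaxation in matrix completion from arbitrary sampling patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex estimators for bounded low-rank matrices often replace the rank by a tensor norm, which for matrix completion is the max norm. We determine how much this can cost against the tightest convex constraint, the convex hull of the bounded rank-$r$ matrices. For every large $r$ we construct a nearly regular sampling pattern, in dimension exponential in $r$, and a matrix of rank at most $r$ on which max-norm and nuclear-norm minimization have constant relative error without any noise. On the same pattern, least squares over the hull recovers every bounded rank-$r$ matrix with mean squared error $O(\log^2 r/r)$. We prove that the factor $r/\log^2r$ is optimal for the worst-case noiseless error. In larger dimension the hull remains accurate up to rank $\exp(c\sqrt r)$, which is also optimal. For column-wise sketching, in contrast, the mixed-norm constraint is within an absolute constant of the corresponding hull. The separation is statistical: we give no efficient algorithm for the hull.

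## 1 Introduction

We study the completion of a matrix $M_0\in\mathbb R^{d_1\times d_2}$ of rank at most $r$ with entries in $[-1,1]$. The data are $y_{ij}=(M_0)_{ij}+\eta_{ij}$ for $(i,j)$ in a *sampling pattern* $\Omega\subset[d_1]\times[d_2]$, where $\eta_{ij}$ is noise. Given a convex set $\mathcal C$, the estimate $\Phi$ is any solution of

$$
\text{minimize}\ \sum_{(i,j)\in\Omega}(y_{ij}-M_{ij})^2\quad\text{subject to}\quad M\in\mathcal C. \tag{1}
$$

Lee, Srinivasa, Junge, and Romberg [11] take $\mathcal C$ to be an intersection of two tensor-norm balls adapted to the measurements. They prove near-minimax bounds for uniformly random entries and for Gaussian column-wise sketches, provided that the noise is not too weak. We ask how much can be gained by choosing a different convex set.

### 1.1 Tensor-norm constraints and convex hulls

**Matrix completion.** Let $\|M\|_\infty=\max_{i,j}|M_{ij}|$, and let $\|M\|_{\max}$ be the least value of $\max_i\|x_i\|_2\max_j\|z_j\|_2$ over all representations $M_{ij}=\langle x_i,z_j\rangle$. We compare

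$$
\mathcal K_r=\{M:\|M\|_\infty\le1,\ \|M\|_{\max}\le\sqrt r\},\qquad
\mathcal E_r=\operatorname{conv}\{M:\|M\|_\infty\le1,\ \operatorname{rank}M\le r\}.
$$

The first set is the constraint of [5, 11]. The second lies in every convex set that contains the model, including $\mathcal K_r$.

**Column-wise sketching.** Let $\|M\|_{1\to2}$ be the largest Euclidean norm of a column, and let $\|M\|_{\rm mixed}=\inf_{UV^\top=M}\|U\|_{\rm F}\|V^\top\|_{1\to2}$. The constraint of [11] and the corresponding hull are

$$
\mathcal K_r^{\rm col}=\{M:\|M\|_{1\to2}\le1,\ \|M\|_{\rm mixed}\le\sqrt r\},\qquad
\mathcal E^{\rm col}_r=\operatorname{conv}\{M:\|M\|_{1\to2}\le1,\ \operatorname{rank}M\le r\}.
$$

### 1.2 A geometric measure of recovery error

For a compact symmetric convex set $\mathcal C$, define

$$
\operatorname{err}(\mathcal C,\Omega)=\max\Big\{\frac{\|M\|_{\rm F}^2}{d_1d_2}:\ M\in\mathcal C,\ M=0\text{ on }\Omega\Big\}.
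$$

Suppose that $\mathcal C$ contains the model and there is no noise. Then $(\Phi-M_0)/2$ lies in $\mathcal C$ and vanishes on $\Omega$, so the mean squared error of (1) is at most $4\operatorname{err}(\mathcal C,\Omega)$. For $M_0=0$, some solution has error $\operatorname{err}(\mathcal C,\Omega)$. Up to a factor of 4, this quantity is therefore the best guarantee that covers all targets and all solutions. No convex constraint containing the model has a guarantee below $\operatorname{err}(\mathcal E_r,\Omega)$.

### 1.3 A separation for matrix completion

Our main result is a pattern that is sufficient for the hull but not for the max norm. The hull may even be given a larger rank $R$. We write $\|\cdot\|_*$ for the nuclear norm.

**Theorem 1.1.** *Let $1024\le r\le R$ be integers. There is an integer $d_0\le e^{52R}$ such that, for every multiple $d$ of $d_0$, there are a nonempty pattern $\Omega\subset[d]\times[d]$ and matrices $M_0,M_1$ with the following properties.*

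*(a) The numbers of observed entries in the rows and columns are within a factor $5/4$ of each other.*

*(b) For an absolute constant $C$, every $M\in\mathcal E_R$ satisfies*

$$
\frac{\|M\|_{\rm F}^2}{d^2}\le\frac3{|\Omega|}\sum_{(i,j)\in\Omega}M_{ij}^2+C\,\frac{\log^2R}{r}.
$$

*(c) $M_0$ has rank at most $r$ and entries $\pm1/8$. The matrix $M_1$ agrees with $M_0$ on $\Omega$, and satisfies $\|M_1\|_\infty\le1$ and $\|M_1\|_{\max}\le\sqrt r/32$.*

*(d) Every $M$ with $\|M\|_*\le d\sqrt r/32$ satisfies $\|M-M_0\|_{\rm F}\ge\frac12\|M_0\|_{\rm F}$.*

The resulting failure cannot be repaired by tuning the weight or the radius of the max norm.

**Corollary 1.2.** *Let $\Omega$ and $M_0$ be as in Theorem 1.1.*

*(i) Observe $M_0$ without noise on any subset of $\Omega$. The relative Frobenius error is at least $1/2$ for each of the following:*

- *every interpolant of minimal max norm or minimal nuclear norm;*
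- *every minimizer of the squared loss plus $\lambda_1\|M\|_{\max}+\lambda_2\|M\|_*/d$, where $\lambda_1,\lambda_2\ge0$ are not both zero;*
- *for every $t>0$, some solution of (1) with $\mathcal C=\{M:\|M\|_\infty\le1,\ \|M\|_{\max}\le t\}$.*

*The first two statements also hold under the extra constraint $\|M\|_\infty\le1$.*

*(ii) Let the target be any $M_\star\in\mathcal E_R$, and take $\mathcal C=\mathcal E_R$. If $\Omega$ is observed without noise, every solution satisfies $\|\Phi-M_\star\|_{\rm F}^2/d^2\lesssim\log^2R/r$. If instead $n$ positions are drawn independently and uniformly from $\Omega$, with independent $\mathcal N(0,\sigma^2)$ noise, then*

$$
\mathbb E\,\frac{\|\Phi-M_\star\|_{\rm F}^2}{d^2}\lesssim\frac{\log^2R}r+(1+\sigma)\sqrt{\frac{Rd}n}.
$$

The next theorem shows that no pattern gives a larger gap in the worst-case error.

**Theorem 1.3.** *There is an absolute constant $c>0$ such that, for all dimensions, all patterns $\Omega$, and all integers $r\ge1$ and $R\ge2$,*

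$$
\operatorname{err}(\mathcal E_R,\Omega)\ge c\Big(1\wedge\frac{\log^2R}r\Big)\operatorname{err}(\mathcal K_r,\Omega).
$$

**Corollary 1.4.** *For all integers $2\le r\le R$,*

$$
\inf\frac{\operatorname{err}(\mathcal E_R,\Omega)}{\operatorname{err}(\mathcal K_r,\Omega)}\asymp1\wedge\frac{\log^2R}r,
$$

*where the infimum runs over all dimensions and all patterns that miss at least one entry.*

We read these results in two ways.

**Equal ranks:** With $R=r$, the largest factor by which another convex constraint improves on $\mathcal K_r$ is of order $r/\log^2r$. It is attained on a pattern where the max-norm error stays bounded away from zero.

**Equal accuracy:** For fixed $\varepsilon>0$ and large $r$, there is a pattern on which the max norm fails at rank $r$, while the hull has error at most $\varepsilon$ up to rank $\exp(c\sqrt{\varepsilon r})$. Conversely, if $\mathcal K_r$ has constant error on a pattern, then so does the hull of rank $\lceil\exp(\sqrt r)\rceil$.

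### 1.4 Column-wise sketching and the size of the example

An application of Maurey's empirical method puts the separation in context.

**Proposition 1.5.** *For all dimensions and all integers $1\le r\le R$,*

$$
\mathcal E_r^{\rm col}\subset\mathcal K_r^{\rm col}\subset40\,\mathcal E_r^{\rm col},
\qquad
\mathcal K_r\subset C\Big(1\vee\sqrt{r\log(2d_1)/R}\Big)\mathcal E_R .
$$

By the first statement, for every linear measurement operator, no convex constraint improves the worst-case noiseless error of the mixed-norm program by more than an absolute constant. By the second, a loss of order $r/\log^2R$ forces $\log d\gtrsim R/\log^2R$, once the loss exceeds a large constant. The dimension in Theorem 1.1 is thus optimal up to a factor $\log^2R$ in the exponent.

### 1.5 Summary of contributions and related work

The max norm was developed as a surrogate for rank in [14, 17]. Foygel and Srebro [8] and Cai and Zhou [5] analyzed it under random sampling. For general sampling distributions, the error in [5] is weighted by that distribution.

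For deterministic patterns, Heiman, Schechtman, and Shraibman [9] and Lee and Shraibman [13] bound the error of max-norm minimization in terms of spectral properties of the pattern. Foucart et al. [7] give weighted upper and lower bounds for both low-rank and max-norm models. We are not aware of an earlier result separating the recovery error of $\mathcal K_r$ from that of $\mathcal E_r$.

The closest precedent for our question is due to Argyriou, Foygel, and Srebro [2]. They showed that the elastic net is within $\sqrt2$ of the convex hull of sparse unit vectors. Proposition 1.5 is the analogue for the mixed norm, and Theorem 1.1 shows that the max norm behaves very differently.

Our pattern consists of the pairs of random sign vectors whose inner product takes one unusually large absolute value. The matrix of inner products has small max norm and can imitate any prescribed signs on such a pattern. A bounded low-rank matrix cannot, because its average over pairs with inner product $t$ is essentially a bounded polynomial of low degree in $t$. That argument needs boundedness on the whole cube, whereas our matrices live on a random subset. The rank bound is what lets us pass from the subset to the cube.

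Several ingredients come from earlier work.

- The polynomial argument follows Razborov's symmetrization [16] and the method behind Pisier's bound on the $K$-convexity constant [15].
- Our sampling lemma is in the spirit of cut-norm sampling [1].
- Theorem 1.3 uses Bourgain's example for the sharpness of Pisier's bound [4]; see also the exposition [10].
- The second inclusion in Proposition 1.5 parallels the random-projection bound of [12].

Section 2 collects standard facts. Section 3 treats low-rank kernels on the cube, and Section 4 builds the pattern. The estimation bounds are proved in Section 5 and the matching lower bound in Section 6. Two proofs are deferred to the appendices.

## 2 Notations and preliminaries

The letters $c,C$ and the relations $\lesssim,\asymp$ refer to absolute constants. Logarithms are natural, and $\circ$ is the entrywise product. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\chi_T(w)=\prod_{l\in T}w_l$. A function of two variables on finite sets is identified with a matrix.

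**Max norm.** We use the standard inequalities

$$
\|M\|_*\le\sqrt{d_1d_2}\,\|M\|_{\max},\qquad \|M\circ M'\|_{\max}\le\|M\|_{\max}\|M'\|_{\max},
$$

and $\|M\|_{\max}\le\sqrt{\operatorname{rank}M}\,\|M\|_\infty$ [14]. By Grothendieck's inequality, the unit ball of the max norm lies in twice the convex hull of the rank-one sign matrices.

**Polynomials.** Suppose that $P$ has degree at most $L$ and $|P|\le B$ on $[-a,a]$. For $|t|<a$, the inequalities of Markov and Bernstein [3] give, respectively,

$$
|P'(t)|\le L^2B/a,\qquad |P'(t)|\le LB/\sqrt{a^2-t^2}.
$$

**Binomial coefficients.** For $\theta=l/N$, the mode of a binomial distribution satisfies

$$
\binom Nl\theta^l(1-\theta)^{N-l}\ge\frac1{N+1}. \tag{2}
$$

Combined with $\log x\le x-1$, this gives

$$
2^{-N}\binom N{(N+t)/2}\ge \frac{e^{-t^2/N}}{N+1}. \tag{3}
$$

## 3 Low-rank kernels on slices of the cube

Throughout Sections 3 and 4, fix integers $q\ge8$ and $R\ge16q^2$, and set

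$$
b=4qR,\qquad N=qb=4q^2R.
$$

Then $256R\le N\le R^2/4$ and $b^2/N=4R$. Let

$$
X=\Big\{u\in\{\pm1\}^N:\prod_lu_l=1\Big\}.
$$

This is a group under $\circ$. For independent uniform $u,v\in X$, the inner product $Z=\langle u,v\rangle$ takes values in $4\mathbb Z$, is symmetric, and has $\mathbb EZ^2=N$. Put $p_t=\mathbb P(Z=t)$ and define

$$
A_\pm(u,v)=1-\frac2{p_b}\mathbf 1\{\langle u,v\rangle=\pm b\}+\frac1{p_{2b}}\mathbf 1\{\langle u,v\rangle=\pm2b\}.
$$

By (3),

$$
p_b\ge R^{-2}e^{-4R},\qquad |A_\pm|\le3R^2e^{16R}. \tag{4}
$$

The kernel $A_\pm$ acts as a second difference in the inner product. Its last term is nonnegative and will eventually be discarded.

**Lemma 3.1.** *If $F:X\times X\to[-1,1]$ has rank at most $R^2$, then*

$$
|\mathbb E[A_\pm F]|\lesssim\log^2R/q^2.
$$

*Proof.* Let $g(t)=\mathbb E[F(u,v)\mid Z=t]$. We first approximate $g$ by a polynomial.

On $X$, the characters $\chi_T$ and $\chi_{T^c}$ coincide. Choosing from each such pair one set with $|T|\le N/2$ gives an orthonormal basis. For these sets put $c_T=\mathbb E[F(u,v)\chi_T(u)\chi_T(v)]$. The $c_T$ are the diagonal entries of $F/|X|$ in an orthonormal basis, so

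$$
\sum_T|c_T|\le\|F\|_*/|X|\le R\,\|F\|_{\rm F}/|X|\le R .
$$

We have $\mathbb E_uF(u,u\circ w)=\sum_Tc_T\chi_T(w)$. Averaging over the vectors $w$ with coordinate sum $t$ gives

$$
g(t)=\sum_Tc_T\kappa_{|T|}(t),\qquad
\binom Nl\kappa_l(t)=[x^l]\,(1+x)^{(N+t)/2}(1-x)^{(N-t)/2}.
$$

Here $\kappa_l$ is a normalized Krawtchouk polynomial. It has degree at most $l$ and satisfies $\kappa_l(-t)=(-1)^l\kappa_l(t)$.

Let $t\in4\mathbb Z$ with $0\le t\le N/2$, and let $1\le l\le N/2$. The coefficients of the generating function are dominated in absolute value by those of $(1+x)^t(1+x^2)^{(N-t)/2}$. Evaluate the latter at $x=\theta/(1-\theta)$, where $\theta=l/N$. By (2), $\binom Nlx^l\ge(1+x)^N/(N+1)$, and hence

$$
|\kappa_l(t)|\le(N+1)\big(1-2\theta(1-\theta)\big)^{(N-t)/2}\le R^2e^{-l/4}.
$$

Set $L=\lceil16\log R\rceil$ and $P=\sum_{|T|\le L}c_T\kappa_{|T|}$. It follows that

$$
|P(t)-g(t)|\le1/R\qquad\text{for }t\in4\mathbb Z,\ |t|\le N/2. \tag{5}
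$$

Next we bound $P''$. Let $B$ be the maximum of $|P|$ on $[-N/2,N/2]$. Each point of this interval is within distance 4 of a point covered by (5), at which $|P|\le2$. Markov's polynomial inequality gives $B\le2+8L^2B/N$. Since $R\ge1024$, we have $16L^2\le256R\le N$, so $B\le4$.

Apply Bernstein's inequality to $P$ on $[-N/2,N/2]$, and then to $P'$ on $[-3N/8,3N/8]$. This yields

$$
|P''(t)|\lesssim L^2/N^2\qquad\text{for }|t|\le N/4. \tag{6}
$$

By Chebyshev's inequality, $\mathbb P(|Z|>N/4)\le16/N$. On the complementary event we use (5) and expand $P$ at zero. The linear term has mean zero by symmetry, so (6) gives

$$
|\mathbb EF-P(0)|=|\mathbb Eg(Z)-P(0)|\lesssim L^2/N+1/R.
$$

Finally, $2b\le N/4$ and $\mathbb E[A_\pm F]=\mathbb EF-2g(\pm b)+g(\pm2b)$. Using (5) and (6) once more,

$$
|\mathbb E[A_\pm F]|\lesssim|P(0)-2P(\pm b)+P(\pm2b)|+\frac{L^2}N+\frac1R\lesssim\frac{L^2}{q^2}.\qquad\square
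$$

## 4 Construction of the sampling pattern

On all of $X\times X$, the matrix $\langle u,v\rangle/b$ has entries as large as $q$. We now restrict to a random subset on which it is bounded, and show that the conclusion of Lemma 3.1 survives for products of low-rank matrices.

For a function $A$ on a product $S\times S'$ of finite probability spaces, define

$$
\operatorname{val}(A)=\max\big\{\mathbb E[A\,F_1F_2]:\ F_1,F_2:S\times S'\to[-1,1],\ \operatorname{rank}F_1,\operatorname{rank}F_2\le R\big\}\ge0 .
$$

The proof of the following lemma is given in Appendix A.

**Lemma 4.1.** *Suppose that $|A|\le B$. Draw $u_1,\dots,u_s$ independently from $S$, and set $A'(i,v)=A(u_i,v)$, with the uniform measure on $[s]$. Then*

$$
\mathbb E\operatorname{val}(A')\le4\operatorname{val}(A)+8\cdot25^RB/\sqrt s .
$$

**Proposition 4.2.** *Let $s=\lceil e^{50R}\rceil$. There are $u_1,\dots,u_s,v_1,\dots,v_s\in X$ for which the patterns*

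$$
\Omega_\pm=\{(i,j):\langle u_i,v_j\rangle=\pm b\}
$$

*have the following properties.*

1. *$|\langle u_i,v_j\rangle|\le8b$ for all $i,j$.*
2. *Each row and each column of $\Omega_\pm$ has between $0.9p_bs$ and $1.1p_bs$ elements.*
3. *For either sign, every $s\times s$ matrix $M\in\mathcal E_R$ satisfies*

$$
\frac{\|M\|_{\rm F}^2}{s^2}\le\frac2{p_bs^2}\sum_{(i,j)\in\Omega_\pm}M_{ij}^2+C\,\frac{\log^2R}{q^2}.
$$

*Proof.* Draw all vectors independently and uniformly from $X$. Since $X$ is half of the cube, Hoeffding's inequality shows that the first property fails with probability at most

$$
4s^2e^{-32b^2/N}=4s^2e^{-128R}<1/4.
$$

Each count in the second property is binomial, with mean $p_bs\ge e^{45R}$ by (4). By Chernoff's inequality, this property fails with probability at most $8s\exp(-p_bs/300)<1/4$.

For the third property, let $\widehat A_\pm(i,j)=A_\pm(u_i,v_j)$. An entrywise product of two matrices of rank at most $R$ has rank at most $R^2$. Lemma 3.1 therefore gives $\operatorname{val}(A_\pm)\lesssim\log^2R/q^2$. Apply Lemma 4.1 to the rows and then to the columns. With (4), we obtain

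$$
\mathbb E\operatorname{val}(\widehat A_\pm)\le16\operatorname{val}(A_\pm)+120\cdot25^RR^2e^{16R}e^{-25R}\lesssim\frac{\log^2R}{q^2}.
$$

With probability at least $3/4$, both values are at most $C\log^2R/q^2$. Fix an outcome for which this bound and the first two properties hold.

If $M\in\mathcal E_R$, then $M\circ M$ is a convex combination of products $F_1\circ F_2$ of the kind allowed in $\operatorname{val}$. Thus

$$
\frac1{s^2}\sum_{i,j}\widehat A_\pm(i,j)M_{ij}^2\le C\,\frac{\log^2R}{q^2}.
$$

The slice at $\pm2b$ contributes a nonnegative amount to the left side. Dropping it proves the third property. $\square$

## 5 Estimation error bounds

### 5.1 Proof of Theorem 1.1

Take $q=\lfloor\sqrt r/4\rfloor$. Then $q\ge8$, $R\ge16q^2$, and $q^2\asymp r$, so Proposition 4.2 applies. Let $h$ be the power of two with $r/2<h\le r$, and put $d_0=hs\le e^{52R}$.

For $d=md_0$, let $H$ be the $hm\times hm$ sign matrix obtained by repeating each row and column of an $h\times h$ Hadamard matrix $m$ times. Divide the $d\times d$ array into $s\times s$ blocks. In block $(a,a')$:

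- observe $\Omega_+$ or $\Omega_-$, according to the sign $H_{aa'}$;
- let every entry of $M_0$ equal $H_{aa'}/8$;
- let entry $(i,j)$ of $M_1$ equal $\langle u_i,v_j\rangle/(8b)$.

Part (a) follows from the second property in Proposition 4.2, which also gives $|\Omega|\le1.1p_bd^2$. Every block of a matrix in $\mathcal E_R$ belongs to the $s\times s$ version of $\mathcal E_R$. Averaging the third property over the blocks proves (b).

The matrices $M_0$ and $M_1$ agree on $\Omega$ by construction, and $M_0$ has rank $h$. The first property gives $\|M_1\|_\infty\le1$. Since $\|u_i\|_2=\|v_j\|_2=\sqrt N$,

$$
\|M_1\|_{\max}\le\frac N{8b}=\frac q8\le\frac{\sqrt r}{32}.
$$

This proves (c).

All nonzero singular values of $M_0$ equal $d/(8\sqrt h)$, and $\|M_0\|_{\rm F}=d/8$. If $\|M\|_*\le d\sqrt r/32$, then

$$
\langle M,M_0\rangle\le\frac{d^2}{256}\sqrt{\frac rh}\le\frac12\|M_0\|_{\rm F}^2 .
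$$

Hence $\langle M_0-M,M_0\rangle\ge\frac12\|M_0\|_{\rm F}^2$, and (d) follows by Cauchy–Schwarz. $\square$

**Remark 5.1.** The slack between $\|M_0\|_\infty=1/8$ and the entry bound $1$ can be removed at the cost of a smaller exponent. For sufficiently large $r$, use $q=\lfloor cr^{1/26}\rfloor$. Apply to each entry of $M_1$ the map

$$
x\mapsto\tfrac18T_{13}\big(8\sin(\pi/26)\,x\big),
$$

where $T_{13}$ is the Chebyshev polynomial. This map fixes $\pm1/8$ and sends $[-1,1]$ into $[-1/8,1/8]$. By submultiplicativity, the new matrix has max norm at most $Cq^{13}\le\sqrt r/32$ for small $c$. Theorem 1.1 then holds with $\|M_1\|_\infty\le1/8$, and with $\log^2R/r^{1/13}$ in part (b).

### 5.2 Proof of Corollary 1.2

The matrix $M_1$ fits the noiseless data exactly, satisfies the entry bound, and has

$$
\|M_1\|_*/d\le\|M_1\|_{\max}\le\sqrt r/32.
$$

Compare a minimal interpolant or a penalized minimizer $\Phi$ with $M_1$, using $\|\Phi\|_*/d\le\|\Phi\|_{\max}$. In each case $\|\Phi\|_*\le d\sqrt r/32$, so Theorem 1.1(d) applies.

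For the constrained program with $t\le\sqrt r/32$, part (d) applies to every feasible point. For larger $t$, the matrix $M_1$ is a solution, and (d) applies to it. This proves (i).

For (ii), put $\Delta=(\Phi-M_\star)/2\in\mathcal E_R$. The noiseless claim is immediate from Theorem 1.1(b). In the noisy case, let $e_1,\dots,e_n$ be the sampled positions. Optimality of $\Phi$ gives

$$
\sum_k\Delta(e_k)^2\le\sum_k\eta_k\Delta(e_k).
$$

The set $\mathcal E_R$ lies in $2\sqrt R$ times the convex hull of at most $4^d$ sign matrices. Hence, for independent standard Gaussian or Rademacher variables $\epsilon_k$,

$$
\mathbb E\sup_{M\in\mathcal E_R}\frac1n\sum_k\epsilon_kM(e_k)\lesssim\sqrt{Rd/n}.
$$

The Gaussian case bounds the noise term. By symmetrization and contraction, the Rademacher case bounds the expected uniform deviation of $n^{-1}\sum_kM(e_k)^2$ from its mean. Therefore

$$
\mathbb E\,\frac1{|\Omega|}\sum_{(i,j)\in\Omega}\Delta_{ij}^2\lesssim(1+\sigma)\sqrt{Rd/n}.
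$$

Theorem 1.1(b) finishes the proof. $\square$

## 6 A matching lower bound

We turn any member of $\mathcal K_r$ into a member of $\mathcal E_R$ with the same zeros and with entries that are not much smaller. The tool is Bourgain's construction [4, 10], sparsified one degree at a time so that its mean is preserved exactly.

**Lemma 6.1.** *For every integer $k\ge1$ there is a polynomial $Q:\{\pm1\}^{k^2}\to[-3,3]$ with at most $e^{6k}$ monomials such that*

$$
\mathbb EQ(w)=\operatorname{Im}(1+\mathrm i\beta/k)^{k^2}
$$

*whenever the coordinates of $w$ are independent with common mean $\beta$. For $k=1$ one may take $Q(w)=w_1$.*

*Proof.* Let $\nu=k^2$ and

$$
Q_0(w)=\operatorname{Im}\prod_{l=1}^{\nu}(1+\mathrm iw_l/k)=\sum_{j=1}^{\nu}a_j\binom\nu j^{-1}\sum_{|T|=j}\chi_T(w).
$$

Then $|Q_0|\le(1+k^{-2})^{\nu/2}\le\sqrt e$ and $\sum_j|a_j|\le(1+1/k)^\nu\le e^k$.

For each $j$, replace the average over all sets of size $j$ by the average over $\lceil4\nu e^{2k}\rceil$ independent random sets of that size. By Hoeffding's inequality, the probability that some average changes by more than $e^{-k}$ at some $w$ is at most $2\nu2^\nu e^{-2\nu}<1$.

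Some outcome therefore gives a polynomial $Q$ with $|Q|\le\sqrt e+1\le3$ and at most $5k^4e^{2k}\le e^{6k}$ monomials. Since $\mathbb E\chi_T(w)=\beta^{|T|}$, the replacement does not change the mean. $\square$

*Proof of Theorem 1.3.* Let $M\in\mathcal K_r$ vanish on $\Omega$. After padding with orthogonal coordinates, write $M_{ij}=\sqrt r\langle x_i,z_j\rangle$ with unit vectors $x_i,z_j$. Set

$$
k=1\vee\big\lfloor\sqrt r\wedge\tfrac16\log R\big\rfloor .
$$

The polynomial $Q$ of Lemma 6.1 then has at most $R$ monomials. For independent standard Gaussian vectors $g_1,\dots,g_{k^2}$, put

$$
w^{ij}_l=\operatorname{sgn}\langle g_l,x_i\rangle\operatorname{sgn}\langle g_l,z_j\rangle .
$$

Each monomial in $w^{ij}$ defines a rank-one matrix. Thus $(Q(w^{ij})/3)_{ij}$ has rank at most $R$ and entries in $[-1,1]$, and its expectation $M'$ belongs to $\mathcal E_R$.

Fix $(i,j)$. The variables $w_l^{ij}$ are independent with mean $\beta=\frac2\pi\arcsin(M_{ij}/\sqrt r)$, so

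$$
\frac2\pi\frac{|M_{ij}|}{\sqrt r}\le|\beta|\le\frac1{\sqrt r}\le\frac1k,
\qquad
3M'_{ij}=\Big(1+\frac{\beta^2}{k^2}\Big)^{k^2/2}\sin\Big(k^2\arctan\frac\beta k\Big).
$$

In particular, $M'$ vanishes on $\Omega$. The argument of the sine has absolute value between $\frac\pi4k|\beta|$ and $1$. Using $\sin x\ge2x/\pi$ on $[0,1]$, we find

$$
|M'_{ij}|\ge\frac{k|\beta|}6\ge\frac{k}{3\pi\sqrt r}|M_{ij}|\gtrsim\Big(1\wedge\frac{\log R}{\sqrt r}\Big)|M_{ij}| .
$$

Squaring and summing proves the theorem. $\square$

*Proof of Corollary 1.4.* The lower bound is Theorem 1.3. The empty pattern has ratio 1, which gives the upper bound whenever $r<1024$ or $\log^2R\ge r$.

Otherwise use Theorem 1.1. Part (b) gives $\operatorname{err}(\mathcal E_R,\Omega)\lesssim\log^2R/r$. The matrix $(M_0-M_1)/2$ lies in $\mathcal K_r$ and vanishes on $\Omega$, so part (d) gives $\operatorname{err}(\mathcal K_r,\Omega)\ge2^{-10}$. $\square$

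## 7 Discussion

The two constraints of [11] come from a single design rule, but they differ in how far they can be improved. The mixed-norm constraint is optimal among convex constraints up to a constant, for every measurement operator. The max-norm constraint can lose a factor of order $r/\log^2r$, and no more, when the sampling pattern is arbitrary. This is consistent with the near-optimality results of [5, 11], which concern other sampling models or weighted errors.

We have not determined the largest loss for each fixed pair $(r,d)$. Our upper bounds give $O\big((r/\log^2r)\wedge\log d\big)$, and the example matches this when $r\le c\log d$, along the stated multiples of $d_0$. We also do not address which part of the improvement a polynomial-time estimator can achieve.

## Appendix A. Proof of Lemma 4.1

For $f:S'\to[-1,1]$, write $Af(u)=\mathbb E_v[A(u,v)f(v)]$. Let $J=25^R$ and

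$$
\xi=\sup_{f_1,\dots,f_J}\Big\{\frac1s\sum_{i=1}^s\max_{l\le J}Af_l(u_i)-\mathbb E_u\max_{l\le J}Af_l(u)\Big\}.
$$

For a class $\mathcal F$ and independent random signs $\epsilon_i$, put $\mathfrak R(\mathcal F)=\mathbb E_\epsilon\sup_{\phi\in\mathcal F}s^{-1}\sum_i\epsilon_i\phi(u_i)$. The class of all functions $Af$ has

$$
\mathfrak R=\mathbb E_\epsilon\mathbb E_v\Big|\frac1s\sum_i\epsilon_iA(u_i,v)\Big|\le B/\sqrt s .
$$

By the identity $x\vee y=(x+y+|x-y|)/2$ and the contraction principle, $\mathfrak R$ is subadditive under pointwise maxima of classes. Symmetrization therefore gives $\mathbb E\xi\le2JB/\sqrt s$.

Now let $F_1,F_2:[s]\times S'\to[-1,1]$ have rank at most $R$. For $a=1,2$, let $B_a$ be the unit ball of the row space of $F_a$ in the supremum norm. By the volume bound, it has a $1/2$-net $G_a\subset B_a$ with at most $5^R$ elements. Every linear functional $\ell$ satisfies

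$$
\max_{B_a}\ell\le\max_{G_a}\ell+\tfrac12\max_{B_a}\ell,
$$

so $B_a\subset2\operatorname{conv}G_a$. Each row of $F_1\circ F_2$ thus lies in $4\operatorname{conv}\{f_1f_2:f_1\in G_1,\ f_2\in G_2\}$. There are at most $J$ such products, and consequently

$$
\mathbb E_{i,v}[A'F_1F_2]\le\frac4s\sum_i\max_{f_1,f_2}A(f_1f_2)(u_i)\le4\,\mathbb E_u\max_{f_1,f_2}A(f_1f_2)(u)+4\xi .
$$

For each $u\in S$, choose maximizers $f_1^u,f_2^u$. The matrices $(u,v)\mapsto f_a^u(v)$ are bounded by 1 and have rank at most $R$. The last expectation is therefore at most $\operatorname{val}(A)$. Maximizing over $F_1,F_2$ and averaging over the sample proves the lemma. $\square$

## Appendix B. Proof of Proposition 1.5

Equip $\mathbb R^{d_1}$ with a norm $\|\cdot\|$ of type-2 constant $\tau$, meaning that $\mathbb E\|\sum_l\epsilon_lx_l\|^2\le\tau^2\sum_l\|x_l\|^2$. Let $\mathcal B$ consist of the matrices whose columns have norm at most 1, and set

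$$
\mathcal P=\operatorname{conv}\{xz^\top:\|x\|\le1,\ \|z\|_\infty\le1\},\qquad
\mathcal D=\mathcal B\cap2\sqrt r\,\mathcal P,
$$

$$
\mathcal E=\operatorname{conv}\{M\in\mathcal B:\operatorname{rank}M\le R\},\qquad
\gamma=1\vee\tau\sqrt{r/R}.
$$

We claim that $\mathcal D\subset40\gamma\,\mathcal E$.

Write $M\in\mathcal D$ as $2\sqrt r\,\mathbb E[xz^\top]$, with $\|x\|\le1$ and $\|z\|_\infty\le1$. Using independent copies, put

$$
W=\frac{2\sqrt r}R\sum_{l=1}^Rx_lz_l^\top ,
$$

and let $Y_j$ be the norm of column $j$ of $W$. Symmetrization gives $(\mathbb EY_j^2)^{1/2}\le1+4\tau\sqrt{r/R}\le5\gamma$.

Changing one summand changes $Y_j$ by at most $4/\sqrt R$. Hence $\mathbb E[Y_j\mid x_1,z_1]\le9\gamma$, and the bounded differences inequality gives

$$
\mathbb P(Y_j>20\gamma\mid x_1,z_1)\le e^{-15\gamma^2}.
$$

Let $W'$ be $W$ with all columns of norm above $20\gamma$ set to zero. Then $\mathbb EW'\in20\gamma\,\mathcal E$. By Cauchy–Schwarz, each column of $M-\mathbb EW'$ has norm at most $5\gamma e^{-7\gamma^2}\le1/2$. By exchangeability of the summands, column $j$ of this difference also equals

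$$
2\sqrt r\,\mathbb E\big[x_1z_{1j}\,\mathbb P(Y_j>20\gamma\mid x_1,z_1)\big].
$$

Thus $M-\mathbb EW'\in\sqrt r\,\mathcal P$. We have shown $\mathcal D\subset20\gamma\,\mathcal E+\frac12\mathcal D$, and comparing support functions proves the claim.

For the supremum norm, $\tau\lesssim\sqrt{\log(2d_1)}$, and Grothendieck's inequality gives $\mathcal K_r\subset\mathcal D$. This proves the second statement.

For the Euclidean norm, $\tau=1$. Suppose that $M=UV^\top$, where $V$ has rows $v_j$, and let $g$ be standard Gaussian. Then

$$
M=\sqrt{\pi/2}\;\mathbb E[(Ug)z^\top],\qquad z_j=\|v_j\|_2\operatorname{sgn}\langle g,v_j\rangle .
$$

Since $\mathbb E\|Ug\|_2\le\|U\|_{\rm F}$, we get $\mathcal K_r^{\rm col}\subset\mathcal D$. The claim with $R=r$ yields $\mathcal K_r^{\rm col}\subset40\,\mathcal E_r^{\rm col}$.

Finally, if $M$ has rank at most $r$, let the columns of $U$ be an orthonormal basis of its range. The factorization $M=U(U^\top M)$ gives $\|M\|_{\rm mixed}\le\sqrt r\,\|M\|_{1\to2}$. Hence $\mathcal E_r^{\rm col}\subset\mathcal K_r^{\rm col}$. $\square$
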